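# The consistency strength of sets and casts in a lambda-typed calculus with a reflexive type axiom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weber's system $\mathtt d$ is a lambda-typed calculus with the reflexive axiom $\tau:\tau$. He proved it consistent under the empty context. We bound the cost of extending this result to his axioms for sets and for casting types to $\tau$, where instances of the casting scheme may carry parameters. Under these axioms the kernel of $\mathtt d$ derives infinity from $\tau:\tau$ and is equiconsistent with $\omega$-th order Zermelo set theory. If $\tau:\tau$ is replaced by a stratified axiom, the strength falls to exactly that of simple type theory with infinity. For the whole of $\mathtt d$ the same lower bound holds, and the upper bound holds with the axiom of choice added. In particular, ZFC proves the axioms consistent, but there is a context of fourteen declarations whose consistency Zermelo set theory, if consistent, cannot prove.

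## 1. Introduction and Overview

In a lambda-typed calculus one binder $[x:a]b$ serves both as function abstraction and as universal quantification, and every typable expression can be used as a type. Weber's system $\mathtt d$ [8] is a calculus of this kind. Its kernel (Table 1) arises from de Groote's $\lambda^\lambda$ [2] by replacing the axiom $\tau:\kappa$ with $\tau:\tau$ (see [9, §1.3]). Girard's paradox is avoided because no abstraction has type $\tau$. Weber proves strong normalization by a method for simply typed terms. He concludes that $\mathbf{ff}:=[x:\tau]x$ has no element under the empty context.

$$
\begin{gathered}
(ax)\ \frac{}{\vdash\tau:\tau}\qquad
(start)\ \frac{\Gamma\vdash a:b}{\Gamma,x:a\vdash x:a}\qquad
(weak)\ \frac{\Gamma\vdash a:b\quad\Gamma\vdash c:d}{\Gamma,x:c\vdash a:b}\\[2mm]
(conv)\ \frac{\Gamma\vdash a:b\quad b=_\lambda c\quad\Gamma\vdash c:d}{\Gamma\vdash a:c}\\[2mm]
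(abs_U)\ \frac{\Gamma,x:a\vdash b:c}{\Gamma\vdash[x:a]b:[x:a]c}\qquad
(appl)\ \frac{\Gamma\vdash a:[x:b]c\quad\Gamma\vdash d:b}{\Gamma\vdash(a\,d):c[d/x]}
\end{gathered}
$$

*Table 1. Type rules of the kernel.*

Mathematics is formalized in $\mathtt d$ under axioms. We write $[a\Rightarrow b]$ for an abstraction whose variable is not used, and $[a;b\Rightarrow c]$ for $[a\Rightarrow[b\Rightarrow c]]$. The context *Sets* of [8, §3.7] gives each $S:\tau$ a power type, with comprehension for predicates that take values in $\tau$ (Table 2).

$$
\begin{array}{rcl}
\mathbb P&:&[\tau\Rightarrow\tau]\\
\in&:&[S:\tau][S;(\mathbb P\,S)\Rightarrow\tau]\\
\{\cdot\}&:&[S:\tau][[S\Rightarrow\tau]\Rightarrow(\mathbb P\,S)]\\
I&:&[S:\tau][x:S][F:[S\Rightarrow\tau]]\,[(F\,x)\Rightarrow x\in_S\{[y:S](F\,y)\}_S]\\
O&:&[S:\tau][x:S][F:[S\Rightarrow\tau]]\,[x\in_S\{[y:S](F\,y)\}_S\Rightarrow(F\,x)]
\end{array}
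$$

*Table 2. The context Sets.*

Compound propositions do not have type $\tau$. The *casting scheme* of [8, §3.4] therefore assigns to each $x:a$ a logically equivalent expression of type $\tau$. The scheme is stated for arbitrary well-typed $a$, without a rule for the case where $a$ depends on bound variables. We allow such dependence by abstracting over these variables. An instance with *index* $a$ and *parameters* $\Delta=(y_1:b_1,\dots,y_k:b_k)$ consists of three declarations:

$$
c:[\Delta][a\Rightarrow\tau],\qquad
c^+:[\Delta][x:a][x\Rightarrow(c\,\vec y\,x)],\qquad
c^-:[\Delta][x:a][(c\,\vec y\,x)\Rightarrow x].\tag{C}
$$

For example, to define the intersection of a family of subsets of $S$ uniformly in $S$, one casts a quantification over $(\mathbb P\,S)$. This uses the instance with parameter $X:\tau$ and index $[X\Rightarrow\tau]$.

Weber points out that his consistency theorem does not cover casting, and that every axiomatization needs its own check [8, §§4.4, 5.2]. One might hope to carry out this check by refining the normalization argument. We show that for *Sets* and (C) no argument formalizable in Zermelo set theory can succeed. Under these axioms the following hold.

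- The kernel is equiconsistent with $\omega$-th order Zermelo set theory. It is also equiconsistent with a bounded set theory $\mathsf M_2$, whose least model among the levels $V_\alpha$ is $V_{\omega\cdot3}$.
- With $\tau:\kappa$ in place of $\tau:\tau$, the kernel is equiconsistent with simple type theory with infinity. The corresponding bounded set theory $\mathsf M_1$ already holds in $V_{\omega\cdot2}$.
- The strength of the whole of $\mathtt d$ lies between that of $\mathsf M_2$ and that of $\mathsf M_2$ with choice.

Thus the reflexive axiom adds $\omega$ iterations of the power set to the strength of the kernel. Neither the axioms for natural numbers nor those for negation are assumed.

The reason can be explained informally. By Cantor's theorem, iterating $\mathbb P$ yields types of ever larger size, so $\tau$ has infinitely many elements. Under $\tau:\kappa$ each of these elements may still be a finite type. Under $\tau:\tau$ the infinite type $\tau$ is one of them, and hence so are $\mathbb P\tau,\mathbb{PP}\tau,\dots$ A single quantifier over $\tau$ then ranges over all these levels, and casting admits this quantifier into comprehension. To turn this into set theory we use sets as pointed graphs, following Aczel [1] and Miquel [5].

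Section 2 fixes the calculi and the set theories. Section 3 carries out the required deductions inside the kernel. Section 4 proves the lower and upper bounds, and Section 5 discusses related work.

## 2. Definitions

### 2.1. Calculi

**Definition 2.1 (Kernels).** The expressions of $\mathtt k_\tau$ are built from $\tau$ and variables by $[x:a]b$ and $(a\,b)$. Its congruence $=_\lambda$ is generated by $([x:a]b\;c)\to b[c/x]$, and its rules are those of Table 1. The calculus $\mathtt k_\kappa$ has a further constant $\kappa$ and the axiom $\vdash\tau:\kappa$ instead of $(ax)$. An expression is *valid* under a context if it has a type there.

**Definition 2.2 (The system $\mathtt d$).** The system $\mathtt d$ extends $\mathtt k_\tau$ by the operators and rules of Table 3, in which the common context is omitted.

| Rule | Premises | Conclusions |
|---|---|---|
| $abs_E$ | $x:a\vdash b:c$ | $[x!a]b:[x:a]c$ |
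| $def$ | $a:b$; $c:d[a/x]$; $d$ valid under $x:b$ | $[x\doteq a,c:d]:[x!b]d$ |
| $ch$ | $a:[x!b]c$ | $a.1:b$ and $a.2:c[a.1/x]$ |
| $prd$, $sum$ | $a:c$; $b:d$ | $[a,b]:[c,d]$ and $[a+b]:[c,d]$ |
| $pr$ | $a:[b,c]$ | $a.1:b$ and $a.2:c$ |
| $inj$ | $a:b$; $c$ valid | $[a,:c]:[b+c]$ and $[:c,a]:[c+b]$ |
| $case$ | $a:[c_1\Rightarrow d]$; $b:[c_2\Rightarrow d]$; $d$ valid | $[a?b]:[[c_1+c_2]\Rightarrow d]$ |
| $neg$ | $a:b$ | $\neg a:b$ |

*Table 3. The remaining type rules of $\mathtt d$.*

The additional reductions are the following.

- $([x!a]b\;c)\to b[c/x]$, $([a?b]\,[c,:d])\to(a\,c)$ and $([a?b]\,[:c,d])\to(b\,d)$.
- The two projections take each of $[x\doteq a,b:c]$, $[a,b]$ and $[a+b]$ to $a$ and $b$.
- $\neg\neg a\to a$, $\neg[a,b]\to[\neg a+\neg b]$, $\neg[a+b]\to[\neg a,\neg b]$, $\neg[x:a]b\to[x!a]\neg b$ and $\neg[x!a]b\to[x:a]\neg b$.
- $\neg e\to e$ if $e$ is $\tau$, $[x\doteq a,b:c]$, $[a,:b]$, $[:a,b]$ or $[a?b]$.

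**Definition 2.3 (Norms [8, §4.3]).** Norms are built from $o$ by forming $[m,n]$. Given norms for the free variables, the partial function $|\cdot|$ is defined as follows.

- $|\tau|=|\kappa|=o$ and $|\neg a|=|a|$.
- Each of $[x:a]b$, $[x!a]b$, $[a,b]$, $[a+b]$, $[a,:b]$ and $[:a,b]$ has norm $[|a|,|b|]$. So does $[x\doteq a,b:c]$ if $|c|=|b|$. The bound variable receives the norm $|a|$.
- If $|a|=[m,n]$, then $|a.1|=m$ and $|a.2|=n$. If also $|b|=m$, then $|(a\,b)|=n$.
- If $|a|=[m_1,n]$ and $|b|=[m_2,n]$, then $|[a?b]|=[[m_1,m_2],n]$.

A declaration $x:a$ in a context gives $x$ the norm $|a|$.

**Fact 2.4 (Basic properties [8, §§4.1–4.3]).**

1. Reduction is confluent.
2. Typing is preserved by inserting valid declarations into the context and by substituting for a variable an expression of its type.
3. Norms are preserved by reduction and by substituting for a variable an expression of its norm. If $\Gamma\vdash a:b$, then $a$, $b$ and the types in $\Gamma$ have norms, and $|a|=|b|$.

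These facts are stated in [8] for $\mathtt d$. For the kernels, (1) is the Church–Rosser theorem, (2) follows by the same inductions on derivations, and (3) follows by reading $\kappa$ as $\tau$.

**Definition 2.5 (Casting contexts, consistency).** A *casting context* consists of *Sets* followed by finitely many instances of (C). Each index must be valid under the preceding declarations and its own parameters. For a calculus $L$, the statement $\mathrm{Con}(L^+)$ says that $\Gamma\vdash t:\mathbf{ff}$ holds in $L$ for no casting context $\Gamma$ and no $t$.

### 2.2. Set theories

**Definition 2.6 (Untyped theories).** Zermelo set theory $\mathsf Z$ has extensionality, empty set, pairing, union, power set, foundation, separation for all formulas, and the existence of an inductive set. The theory $\mathsf B$ omits the last axiom, restricts separation to bounded formulas, and adds that every set is included in a transitive set.

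A *universe* is a nonempty transitive set closed under pairing, union and power set. We put

$$
\begin{aligned}
\mathsf M_1&=\mathsf B+\text{“there is a universe”},\\
\mathsf M_2&=\mathsf B+\text{“some universe has an inductive set as an element”}.
\end{aligned}
$$

A universe is inductive and contains all subsets of its elements. Thus $\mathsf M_1$ is Mac Lane set theory [4] without choice and with a convenient form of infinity. The universe postulated by $\mathsf M_2$ is a model of $\mathsf Z$, so $\mathsf M_2$ proves $\mathrm{Con}(\mathsf Z)$.

**Definition 2.7 (Typed theories).** The many-sorted theory $\mathsf T_1$ has levels $0,1,2,\dots$, with membership between levels $n$ and $n+1$ and also within level $0$. It has extensionality at every level and full comprehension at every level $n+1$. At level $0$ it has empty set, pairing, union and power set, and two schemes for arbitrary formulas $\varphi$:

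- separation by $\varphi$;
- if $\varphi$ has an instance, then it has an $\in$-minimal instance.

The theory $\mathsf T_2$, called *$\omega$-th order Zermelo set theory*, adds an inductive set at level $0$.

The theory $\mathsf T_1$ and simple type theory with infinity interpret each other. In one direction, level $0$ is infinite. In the other, one takes the natural numbers with Ackermann's membership relation as level $0$.

All implications between consistency statements below are proved in second-order arithmetic.

## 3. Deductions

In this section we work inside either kernel, under a casting context containing the instances that are used.

### 3.1. Classical logic

**Definition 3.1 (Sorts and formulas).** An expression of type $\tau$ is a *small sort*. The *sorts* are the small sorts, $\tau$, the expressions $\mathrm{Rel}(S,T):=[S;T\Rightarrow\tau]$ for small $S,T$, and

$$
\begin{aligned}
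K_0&:=[X:\tau][\mathrm{Rel}(X,X)\Rightarrow\tau],\\
K_1&:=[X:\tau][\mathrm{Rel}(X,X);X\Rightarrow\tau],\\
K_{n+1}&:=[K_n\Rightarrow\tau]\qquad(n\ge1).
\end{aligned}
$$

We use one casting instance for each kind of sort.

- For small sorts: parameter $X:\tau$ and index $[X\Rightarrow\tau]$.
- For relations: parameters $X,Y:\tau$ and index $[\mathrm{Rel}(X,Y)\Rightarrow\tau]$.
- For $K_n$: no parameters and index $[K_n\Rightarrow\tau]$.

In $\mathtt k_\tau$ the sort $\tau$ is treated as a small sort. In $\mathtt k_\kappa$ it has its own instance, with index $[\tau\Rightarrow\tau]$.

Let $c$ be the cast for a sort $\sigma$ and $\vec p$ the appropriate values of its parameters. For $\varphi,\psi$ of type $\tau$ and a fresh variable $h$, put

$$
\begin{aligned}
\forall x{:}\sigma.\varphi&:=(c\ \vec p\ [x:\sigma]\varphi),&
\varphi\supset\psi&:=\forall h{:}\varphi.\psi,\\
\bot&:=\forall p{:}\tau.p,&
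{\sim}\varphi&:=\varphi\supset\bot.
\end{aligned}
$$

All four have type $\tau$. *Formulas* are built by $\supset$ and $\forall$ from $\bot$ and the *atoms* ${\sim\sim}e$, where $e:\tau$. The remaining connectives and $\exists$ are the classical abbreviations. Inside formulas, $x\in A$ and $R\,x\,y$ and the like denote the corresponding atoms. A *proof* of a formula is an element of it.

**Lemma 3.2 (Logic and comprehension).**

1. The rules of classical natural deduction, with possibly empty sorts, are derivable for formulas. A proof of $\bot$ yields an element of $\mathbf{ff}$.
2. For every formula $\varphi$ in a variable $x$ of small sort $S$, there is $A:\mathbb PS$ with a proof of $\forall x{:}S.\,(x\in A\leftrightarrow\varphi)$. Comprehension holds likewise for $\mathrm{Rel}(S,T)$ and every $K_n$.

*Proof.* (1) Let $F=[x:\sigma]\varphi$. If $t:\varphi$ under $x:\sigma$, then $(c^+\,\vec p\ F\ [x:\sigma]t)$ proves $\forall x{:}\sigma.\varphi$. If $t$ proves $\forall x{:}\sigma.\varphi$ and $s:\sigma$, then $(c^-\,\vec p\ F\ t\ s)$ proves $\varphi[s/x]$. This gives introduction and elimination for $\forall$, and hence for $\supset$. These operators commute with substitution because the parameters are explicit arguments.

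If $t$ proves $\bot$, then $(c^-\,\vec p\ \mathbf{ff}\ t):\mathbf{ff}$. Finally, as in the Gödel–Gentzen translation, the law ${\sim\sim}\psi\supset\psi$ holds for $\bot$ and for negations. It passes from $\psi$ to $\varphi\supset\psi$ and to $\forall x{:}\sigma.\psi$, so it holds for all formulas.

(2) Take $A=\{[x:S]\varphi\}_S$. By $I$, $O$ and conversion, the atom $x\in A$ is equivalent to ${\sim\sim}\varphi$, and hence to $\varphi$. For the other sorts take the abstraction of $\varphi$ over its arguments. ∎

From now on we argue informally in this logic. On a small sort $S$, define

$$x\equiv y\;:=\;\forall A{:}\mathbb PS.\,(x\in A\supset y\in A).$$

By comprehension, $x\equiv y$ and $\varphi(x)$ imply $\varphi(y)$ for every formula $\varphi(z)$ in a new variable $z:S$. In particular $\equiv$ is an equivalence relation. We never assume that $\mathbb PS$ is extensional.

### 3.2. Infinity from the reflexive axiom

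For $S,T:\tau$, let $S\preceq T$ be the formula saying that some $R:\mathrm{Rel}(S,T)$ is total and injective. That is, every $x$ has a $y$ with $R\,x\,y$, and $R\,x\,y\wedge R\,x'\,y$ implies $x\equiv x'$.

**Lemma 3.3 (Cantor's theorem).** The relation $\preceq$ is reflexive and transitive. For every $S:\tau$ we have $S\preceq\mathbb PS$ and not $\mathbb PS\preceq S$.

*Proof.* Reflexivity is witnessed by $\equiv$ and transitivity by composition of relations. For $S\preceq\mathbb PS$, relate $x$ to those $A$ with $\forall y\,(y\in A\leftrightarrow y\equiv x)$.

Suppose that $R$ witnesses $\mathbb PS\preceq S$. Form
$$D=\{x:\exists A\,(R\,A\,x\wedge x\notin A)\}$$
and take $d$ with $R\,D\,d$. If $d\notin D$, then $D$ itself witnesses $d\in D$. So $d\in D$, and there is $A$ with $R\,A\,d$ and $d\notin A$. Injectivity gives $A\equiv D$, a contradiction. ∎

The next lemma is the only part of the lower bound that needs $\tau:\tau$.

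**Lemma 3.4 (Infinity).** In $\mathtt k_\tau$ there are $N:\mathbb P\tau$ and ${<}:\mathrm{Rel}(\tau,\tau)$ for which the following are provable.

1. $N$ contains $\tau$ and is closed under $\mathbb P$.
2. No $S$ satisfies $S<\tau$.
3. If $T\in N$, then $S<\mathbb PT$ iff $S\equiv T$ or $S<T$.
4. Every formula in a variable of sort $\tau$ that has an instance has a $<$-minimal instance.

*Proof.* Since $\tau$ is small, the sort $\mathbb P\tau$ exists. Comprehension applies to formulas in a variable $X:\tau$, including formulas that quantify over $X$ as a sort.

Following Dedekind, let $S\sqsubseteq T$ say that $T$ belongs to every $A:\mathbb P\tau$ that contains $S$ and is closed under $\mathbb P$. This relation is reflexive and transitive, and $S\sqsubseteq\mathbb PS$. Comprehension gives induction along it for every formula. Put $N=\{T:\tau\sqsubseteq T\}$, and let $S<T$ mean that $S,T\in N$ and $\mathbb PS\sqsubseteq T$. Then (1) holds. We establish four auxiliary statements.

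(a) *$\mathbb PS\sqsubseteq S$ never holds.* By induction and Lemma 3.3, $S\sqsubseteq T$ implies $S\preceq T$. Now apply the last part of that lemma.

(b) *$S\sqsubseteq T$ iff $S\equiv T$ or $\mathbb PS\sqsubseteq T$.* The right side, as a property of $T$, holds of $S$ and is preserved by $\mathbb P$. The converse is immediate.

(c) *Any $S,T\in N$ are comparable under $\sqsubseteq$.* Use induction on $S$, starting from $\tau\sqsubseteq T$. If $T\sqsubseteq S$, then $T\sqsubseteq\mathbb PS$. If $S\sqsubseteq T$, then (b) gives $T\sqsubseteq\mathbb PS$ or $\mathbb PS\sqsubseteq T$.

(d) *For $S,T\in N$, $S\sqsubseteq T$ iff $\mathbb PS\sqsubseteq\mathbb PT$.* The forward direction is an induction on $T$. If $S\sqsubseteq T$ fails, then $\mathbb PT\sqsubseteq S$ by (c) and (b). In that case $\mathbb PS\sqsubseteq\mathbb PT$ would contradict (a).

Now $S<\tau$ would give $\mathbb PS\sqsubseteq\tau\sqsubseteq S$, so (2) follows from (a). Statement (3) follows from (d) and (b) when $S\in N$, and both sides are false otherwise.

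For (4), suppose that $\varphi$ has no minimal instance. We show by induction on $T\in N$ that no $S<T$ satisfies $\varphi$. For $\tau$ this is (2). If it holds for $T$, then $\varphi(T)$ fails, so by (3) it holds for $\mathbb PT$. Elements outside $N$ have no predecessors. Hence every instance of $\varphi$ would be minimal, and $\varphi$ has none. ∎

### 3.3. Sets as graphs

**Definition 3.5 (Graphs, bisimilarity, membership).** A *graph* $G=(S,E)$ consists of $S:\tau$ and $E:\mathrm{Rel}(S,S)$. If $E\,y\,x$, then $y$ is a *child* of $x$. A *point* of $G$ is a triple $(G,x)$ with $x:S$. Quantifiers over graphs and points abbreviate blocks of two and three quantifiers.

A *bisimulation* between $(S,E)$ and $(T,F)$ is a relation $R:\mathrm{Rel}(S,T)$ such that, whenever $R\,x\,y$, every child of $x$ is related to a child of $y$ and conversely. We write $(G,x)\approx(H,y)$ if some bisimulation relates $x$ to $y$.

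A point $u$ is a *member* of $(H,y)$ if $u\approx(H,y')$ for a child $y'$ of $y$. A graph *contains* $u$ if $u$ is bisimilar to one of its points. We write $G\le H$ if $H$ contains all points of $G$.

**Lemma 3.6 (Basic properties of bisimilarity).** The relation $\approx$ is an equivalence, and membership respects it. Two points are bisimilar iff they have the same members. A graph that contains $u$ contains all members of $u$.

*Proof.* The relation $\equiv$ is a bisimulation, and bisimulations are closed under converse and composition. So $\approx$ is an equivalence.

Let $R\,x\,y$ say that each child of $x$ in $G$ is bisimilar to a child of $y$ in $H$, and conversely. Bisimilarity implies $R$. Therefore $R$ is a bisimulation, and it coincides with bisimilarity. The remaining claims follow from this. ∎

The small sorts are not known to be closed under products, sums or function spaces. We therefore build all graphs with $\mathbb P$ alone.

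**Definition 3.7 (Power graph).** For $G=(S,E)$, let $\mathrm{ext}(x,A)$ be the formula $\forall y{:}S.\,(y\in A\leftrightarrow E\,y\,x)$. The *power graph* is $G^+=(\mathbb PS,E^+)$, where

$$E^+:=[A:\mathbb PS][B:\mathbb PS]\ \exists x{:}S.\,(x\in B\wedge\mathrm{ext}(x,A)).$$

**Lemma 3.8 (Properties of power graphs).**

1. $G\le G^+$.
2. The members of $(G^+,B)$ are the points bisimilar to some $(G,x)$ with $x\in B$.
3. If a formula $\varphi$ respects $\approx$, then some point of $G^+$ has as members exactly the points contained in $G$ that satisfy $\varphi$.
4. $G^+$ contains $v$ iff $G$ contains all members of $v$. Consequently $G\le H$ implies $G^+\le H^+$.

*Proof.* By comprehension every $x$ has an $A$ with $\mathrm{ext}(x,A)$. We claim that $\mathrm{ext}$ is a bisimulation between $G$ and $G^+$.

Let $\mathrm{ext}(x,A)$. If $y$ is a child of $x$, then $y\in A$, so any $B$ with $\mathrm{ext}(y,B)$ is a child of $A$. If $B$ is a child of $A$, then $\mathrm{ext}(y,B)$ for some $y\in A$, and this $y$ is a child of $x$. This proves the claim, and with it (1) and (2).

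For (3), take $B=\{x:\varphi(G,x)\}$. In (4), the forward direction follows from (2). For the converse, apply (3) to the property of being a member of $v$ and use Lemma 3.6. ∎

## 4. Properties

### 4.1. The lower bound

Let $\Gamma_{\mathsf Z}$ consist of *Sets* and the casting instances for small sorts, for relations and for $K_0$. It has $5+3\cdot3=14$ declarations.

**Lemma 4.1 (Interpretation of the typed theories).** Under casting contexts, $\mathtt k_\kappa$ interprets $\mathsf T_1$ and $\mathtt k_\tau$ interprets $\mathsf T_2$. Under $\Gamma_{\mathsf Z}$ alone, $\mathtt k_\tau$ interprets $\mathsf Z$. In each case a contradiction in the theory yields an element of $\mathbf{ff}$.

*Proof.* In $\mathtt k_\tau$ let $G_0=(\tau,<)$. In $\mathtt k_\kappa$ let $G_0$ be the small sort $\bot$ with the empty relation. A *stage* is a graph that belongs to every $C:K_0$ which holds of $G_0$ and is closed under $G\mapsto G^+$. Comprehension for $K_0$ gives induction over stages for all formulas.

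A *set* is a point of a stage. We interpret level $0$ by the sets, equality by $\approx$, and membership as in Definition 3.5. Level $n+1$ is interpreted by $K_{n+1}$. The members of $C:K_{n+1}$ are the objects of level $n$ that are equal, in the interpreted sense, to one of which $C$ holds. Equality at level $n+1$ means having the same members.

Interpreted equality is thus a congruence, and all translated formulas respect it. Comprehension follows from Lemma 3.2. Extensionality holds by definition above level $0$. At level $0$ it follows from Lemma 3.6, since every member of a set is bisimilar to a set.

Any two stages $G,H$ have a stage as a common upper bound. We prove this by induction on $G$. For $G_0$ take $H$, since $G_0\le H$ by induction on $H$ and Lemma 3.8(1). If $J$ bounds $G$ and $H$, then $J^+$ bounds $G^+$ and $H$ by Lemma 3.8(1) and (4).

We now check the remaining axioms.

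- *Empty set, union, separation.* Let $u$ be a point of a stage $G$. Then $G$ contains the members of $u$ and their members. Lemma 3.8(3) yields the required sets in $G^+$. Applied to $G_0$ and a false formula, it also yields an empty set.
- *Pairing.* Take a stage containing both sets and apply Lemma 3.8(3).
- *Power set.* If $u$ is a point of $G$, then $G^+$ contains every subset of $u$ by Lemma 3.8(4). Apply Lemma 3.8(3) to $G^+$.
- *Minimal instances.* We show by induction over stages that, if $\varphi$ holds of a point of the stage, then it has a minimal instance. For $G_0$ use Lemma 3.4(4), or the absence of edges. For $G^+$, the inductive hypothesis applies if $\varphi$ holds of a point of $G$. Otherwise every instance in $G^+$ is minimal, because $G$ contains all its members.
- *Infinity, in $\mathtt k_\tau$.* By Lemma 3.4, $(G_0,\tau)$ is empty. For $T\in N$, the members of $(G_0,\mathbb PT)$ are $(G_0,T)$ and its members, up to $\approx$. So $(G_0^+,N)$ is inductive by Lemma 3.8(2).

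A proof of a contradiction uses finitely many levels, and hence finitely many casting instances. Its translation proves $\bot$, which gives an element of $\mathbf{ff}$ by Lemma 3.2. For $\mathsf Z$ only level $0$ is needed. The argument then quantifies only over small sorts, relations and $K_0$. ∎

The next lemma adapts the known passage from simple type theory to Mac Lane set theory (see [4]) so that level $0$ becomes a universe.

**Lemma 4.2 (From levels to sets).** For $k=1,2$, if $\mathsf T_k$ is consistent, then so is $\mathsf M_k$.

*Proof.* Take a model of $\mathsf T_k$ with levels $W_0,W_1,\dots$ Define $j_n:W_n\to W_{n+1}$ by

$$j_0(x)=\{y:y\in x\},\qquad j_{n+1}(X)=\{j_n(y):y\in X\}.$$

Each $j_n$ is definable, and it is injective by extensionality. On $W_n$, let $x\in_ny$ mean $x\in j_n(y)$. Then the $\in_{n+1}$-members of $Y\in W_{n+1}$ are exactly the $j_n(x)$ with $x\in Y$. Hence $j_n$ embeds $(W_n,\in_n)$ as a transitive part of $(W_{n+1},\in_{n+1})$.

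Let $W$ be the union along these embeddings. It is extensional, and comprehension gives the following.

> $(*)$ A subset of $W_n$ is the extension of an element of $W$ iff it is definable with parameters in the given model. That element then lies in $W_{n+1}$.

This yields empty set, pairing and union. It also makes each $W_n$ a transitive element of $W$. All subsets of $a\in W_n$ that exist in $W$ lie in $W_{n+1}$, so $a$ has a power set in $W_{n+2}$. A bounded formula with parameters in $W_n$ can be evaluated in $(W_n,\in_n)$, so $(*)$ gives bounded separation.

For foundation, let $a$ be nonempty and let $n$ be least such that $a$ has a member in $W_n$. If $n>0$, any such member is minimal, since its own members lie in $W_{n-1}$. If $n=0$, apply the scheme of minimal instances.

Finally, by $(*)$ and separation at level $0$, every subset in $W$ of an element of $W_0$ lies in $W_0$. So $W_0$ computes power sets correctly and is a universe. For $k=2$ it has an inductive element. ∎

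### 4.2. A model

We now work inside a model of $\mathsf M_1$ for $\mathtt k_\kappa$, of $\mathsf M_2$ for $\mathtt k_\tau$, and of $\mathsf M_2+\mathrm{AC}$ for $\mathtt d$. Let $U$ be the postulated universe. Recursions on norms, expressions and derivations are external. Each of their steps uses only products, function spaces and separation bounded by sets already constructed.

Each norm $n$ receives a domain $D_n$, and each $u\in D_n$ receives a set $\mathrm{El}(u)\subseteq D_n$ of elements. Functions are total on their domains, so reduction can be validated without reference to typing.

**Definition 4.3 (Base domain).** Let $D_o=U$ and $\mathrm{El}(0)=\emptyset$.

- For $\mathtt k_\tau$ and $\mathtt d$, put $\hat\tau=1$, $\mathrm{El}(1)=\omega$, and $\mathrm{El}(i+1)=\mathcal P(\mathrm{El}(i))$ for $1\le i<\omega$.
- For $\mathtt k_\kappa$, put $\mathrm{El}(i+1)=\mathcal P(\mathrm{El}(i))$ for all $i<\omega$. Put $\hat\tau=\{1\}$, $\hat\kappa=\{2\}$, $\mathrm{El}(\hat\tau)=\omega$ and $\mathrm{El}(\hat\kappa)=\{0,\hat\tau\}$.

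In both cases $\mathrm{El}$ is empty elsewhere.

The recursion on $i$ iterates the set function $\mathcal P:U\to U$, so bounded separation suffices for it. In the first case it starts from $\omega\in U$, and this is where $\mathsf M_2$ is needed. In both cases:

- $\mathrm{El}(\hat\tau)=\omega$ and $\mathrm{El}(1)\neq\emptyset$;
- $\mathcal P(\mathrm{El}(i))\subseteq\mathrm{El}(i+1)$ for every $i<\omega$;
- every nonempty $\mathrm{El}(u)$ contains $0$.

**Definition 4.4 (Higher domains).** For the kernels, $D_{[m,n]}$ consists of the tagged tuples $\mathsf{all}(a,f)$ with $a\in D_m$ and $f:D_m\to D_n$. For $\mathtt d$ it also contains, with $b\in D_n$, the tuples

$$\mathsf{ex}(a,f),\ \ \mathsf{case}(f),\ \ \mathsf{pair}(a,b),\ \ \mathsf{sum}(a,b),\ \ \mathsf{def}(a,b),\ \ \mathsf{inl}(a,b),\ \ \mathsf{inr}(a,b).$$

Fix a default element in each domain. The application $g\cdot x$ is $f(x)$ if $g$ has a function component $f$. The projections return the two components of a tuple tagged $\mathsf{pair}$, $\mathsf{sum}$ or $\mathsf{def}$. In all other cases these operations return the default. Put

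$$
\begin{aligned}
\mathrm{El}(\mathsf{all}(a,f))&=\{g:g\cdot x\in\mathrm{El}(f(x))\text{ for all }x\in\mathrm{El}(a)\},\\
\mathrm{El}(\mathsf{ex}(a,f))&=\{\mathsf{def}(x,y):x\in\mathrm{El}(a),\ y\in\mathrm{El}(f(x))\},\\
\mathrm{El}(\mathsf{pair}(a,b))&=\{\mathsf{pair}(x,y),\ \mathsf{sum}(x,y):x\in\mathrm{El}(a),\ y\in\mathrm{El}(b)\},\\
\mathrm{El}(\mathsf{sum}(a,b))&=\{\mathsf{inl}(x,y):x\in\mathrm{El}(a)\}\cup\{\mathsf{inr}(x,y):y\in\mathrm{El}(b)\},
\end{aligned}
$$

and let $\mathrm{El}$ be empty for the other tags. For $\mathtt d$, define negation by

$$
\begin{aligned}
\neg\mathsf{all}(a,f)&=\mathsf{ex}(a,\neg\circ f),&\neg\mathsf{ex}(a,f)&=\mathsf{all}(a,\neg\circ f),\\
\neg\mathsf{pair}(a,b)&=\mathsf{sum}(\neg a,\neg b),&\neg\mathsf{sum}(a,b)&=\mathsf{pair}(\neg a,\neg b).
\end{aligned}
$$

It is the identity on $D_o$ and on the other tags.

By induction on norms, $\neg$ is an involution and every $\mathrm{El}(u)$ is closed under it. For $u=\mathsf{all}(a,f)$, note that $(\neg g)\cdot x$ is always $g\cdot x$ or $\neg(g\cdot x)$.

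**Definition 4.5 (Values).** Let $\rho$ assign to each variable an element of the domain of its norm. An expression $a$ with a norm has a value $\langle a\rangle_\rho\in D_{|a|}$, defined as follows.

- The constants denote $\hat\tau$ and $\hat\kappa$, and $x$ denotes $\rho(x)$.
- Application, projections and negation denote the operations of Definition 4.4.
- $\langle[x:a]b\rangle_\rho=\mathsf{all}(\langle a\rangle_\rho,\ v\mapsto\langle b\rangle_{\rho[x\mapsto v]})$. The value of $[x!a]b$ is the same with the tag $\mathsf{ex}$.
- $[a,b]$, $[a+b]$, $[x\doteq a,b:c]$, $[a,:b]$ and $[:a,b]$ denote $(\langle a\rangle_\rho,\langle b\rangle_\rho)$ with the tags $\mathsf{pair}$, $\mathsf{sum}$, $\mathsf{def}$, $\mathsf{inl}$ and $\mathsf{inr}$, respectively.
- $\langle[a?b]\rangle_\rho=\mathsf{case}(f)$, where $f(\mathsf{inl}(x,y))=\langle a\rangle_\rho\cdot x$ and $f(\mathsf{inr}(x,y))=\langle b\rangle_\rho\cdot y$. Elsewhere $f$ takes the default value.

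We write $\rho\models\Gamma$ if $\rho(x)\in\mathrm{El}\langle a\rangle_\rho$ for every declaration $x:a$ of $\Gamma$.

**Lemma 4.6 (Soundness).** If $\Gamma\vdash a:b$ and $\rho\models\Gamma$, then $\langle a\rangle_\rho\in\mathrm{El}\langle b\rangle_\rho$.

*Proof.* Structural induction gives, whenever $|c|=|x|$,

$$\langle b[c/x]\rangle_\rho=\langle b\rangle_{\rho[x\mapsto\langle c\rangle_\rho]}.\tag{S}$$

Reduction preserves the value of every expression that has a norm. For the two $\beta$-rules this is (S). For double negation it holds because $\neg$ is an involution. Every other reduction axiom is a defining clause above, and values are compositional.

We now use induction on the derivation. All norms involved exist by Fact 2.4(3).

- *Axiom, start, weak.* The axiom holds by Definition 4.3, and the two rules are immediate.
- *conv.* The two types have a common reduct by confluence, so their values agree.
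- *$abs_U$, $abs_E$.* For $v\in\mathrm{El}\langle a\rangle_\rho$ we have $\rho[x\mapsto v]\models\Gamma,x:a$. The inductive hypothesis is then the condition defining $\mathrm{El}\langle[x:a]c\rangle_\rho$.
- *appl.* Use the clause for $\mathrm{El}(\mathsf{all}(a,f))$ and (S).
- *def, ch.* Use the clause for $\mathrm{El}(\mathsf{ex}(a,f))$ and (S).
- *prd, sum, pr, inj.* These are the clauses for $\mathsf{pair}$ and $\mathsf{sum}$.
- *case.* An element of $\mathrm{El}\langle[c_1+c_2]\rangle_\rho$ is $\mathsf{inl}(x,y)$ with $x\in\mathrm{El}\langle c_1\rangle_\rho$, or $\mathsf{inr}(x,y)$ with $y\in\mathrm{El}\langle c_2\rangle_\rho$. By the inductive hypothesis $f$ sends it into $\mathrm{El}\langle d\rangle_\rho$.
- *neg.* The set $\mathrm{El}\langle b\rangle_\rho$ is closed under $\neg$. ∎

**Lemma 4.7 (Selection).** For each norm $n$ there is $s_n:D_n\to D_n$ such that $s_n(u)\in\mathrm{El}(u)$ whenever $\mathrm{El}(u)\ne\emptyset$.

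*Proof.* For $\mathtt d$ use the axiom of choice. For the kernels put

$$s_o(u)=0,\qquad s_{[m,n]}(\mathsf{all}(a,f))=\mathsf{all}(a,s_n\circ f).$$

If $\mathrm{El}(\mathsf{all}(a,f))$ is nonempty, then so is $\mathrm{El}(f(x))$ for every $x\in\mathrm{El}(a)$. The claim follows by induction on norms. ∎

**Lemma 4.8 (Casting contexts are consistent).** Every casting context $\Gamma$ is satisfied by some $\rho$. Hence $\mathbf{ff}$ has no element under $\Gamma$.

*Proof.* A function of several arguments between domains is represented by an element of a domain, by currying with the tag $\mathsf{all}$. So it suffices to give a function for each declaration.

For *Sets*, let $S\in\omega$. Other values of $S$ are irrelevant. Interpret

- $(\mathbb P\,S)$ by $S+1$;
- $x\in_SA$ by $1$ if $x\in A$, and by $0$ otherwise;
- $\{F\}_S$ by $\{x\in\mathrm{El}(S):\mathrm{El}(F\cdot x)\ne\emptyset\}$, which lies in $\mathrm{El}(S+1)$.

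For $x\in\mathrm{El}(S)$, the premise and the conclusion of $I$ then either both have elements or both have none. The same holds for $O$. Since every nonempty $\mathrm{El}(u)$ at norm $o$ contains $0$, the constant function $0$ interprets both declarations.

For an instance of (C) whose index has norm $n$, ignore the parameters. Let $c$ send $x$ to $1$ if $\mathrm{El}(x)\neq\emptyset$, and to $0$ otherwise. Let $c^+$ return $0$ and let $c^-$ return $s_n(x)$. All three declarations are satisfied.

Finally, an element $g\in\mathrm{El}\langle\mathbf{ff}\rangle_\rho$ would give $g\cdot0\in\mathrm{El}(0)=\emptyset$. Lemma 4.6 completes the proof. ∎

### 4.3. Consistency strength

**Theorem 4.9 (Strength of sets and casts).** For *Sets* and the casting scheme with parameters, second-order arithmetic proves:

1. $\mathrm{Con}(\mathtt k_\tau^+)\iff\mathrm{Con}(\mathsf T_2)\iff\mathrm{Con}(\mathsf M_2)$.
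2. $\mathrm{Con}(\mathtt k_\kappa^+)\iff\mathrm{Con}(\mathsf T_1)\iff\mathrm{Con}(\mathsf M_1)$.
3. $\mathrm{Con}(\mathsf M_2+\mathrm{AC})\implies\mathrm{Con}(\mathtt d^+)\implies\mathrm{Con}(\mathsf M_2)$.

*Proof.* Lemmas 4.1, 4.2 and 4.8 form a cycle of implications in each of (1) and (2). The first implication of (3) is Lemma 4.8. The second follows from (1), because $\mathtt k_\tau$ is a subsystem of $\mathtt d$. ∎

**Corollary 4.10 (Limits of consistency proofs).**

1. ZFC proves $\mathrm{Con}(\mathtt d^+)$. If $\omega$-th order Zermelo set theory is consistent, it does not prove $\mathrm{Con}(\mathtt d^+)$.
2. If $\mathsf Z$ is consistent, it does not prove that $\mathbf{ff}$ has no element under the fourteen declarations of $\Gamma_{\mathsf Z}$, even in $\mathtt k_\tau$.
3. $\mathsf Z$ proves $\mathrm{Con}(\mathtt k_\kappa^+)$.

*Proof.* In ZFC, $V_{\omega\cdot3}$ is a model of $\mathsf M_2+\mathrm{AC}$. The unprovability claims follow from Theorem 4.9 and Lemma 4.1 by Gödel's second incompleteness theorem. For (3), combine Theorem 4.9(2) with Kemeny's theorem that $\mathsf Z$ proves the consistency of simple type theory with infinity (see [4]). ∎

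**Remark 4.11 (Scope of the bounds).** The lower bounds use exactly two casting instances with parameters, those for small sorts and for relations. We claim no lower bound for the narrower reading of the scheme that forbids parameters. The upper bounds hold under both readings. They do not cover the negation axioms of [8, §3.1].

## 5. Comparison to other systems and possible extensions

### 5.1. Zermelo set theory in type systems

The closest earlier work is Miquel's pure type system $\lambda Z$ [5], which has four sorts and is equiconsistent with Zermelo set theory. The representation of sets by pointed graphs modulo bisimulation, with quantification over their carriers, is taken from that work (see also [1, 3]).

Our setting differs in two respects. First, *Sets* supplies only one operation on carriers, a power type without extensionality. This is why we use power graphs and obtain pairing from the directedness of the stages. Second, there is no hierarchy of sorts in which to construct an infinite carrier. That carrier is $\tau$ itself.

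### 5.2. Reflexive axioms

Weber [8] shows that a reflexive axiom is compatible with normalization and consistency when abstractions are kept out of $\tau$. Sokolov and Kuklev [7] give a strongly normalizing pure type system with a reflexive axiom, a set-theoretic model for it, and an interpretation of the weak arithmetic $R$. These results concern calculi without added axioms. Theorem 4.9 shows that, once power types and casts are present, reflexivity remains consistent but strictly increases the strength. We know of no earlier bound on the consistency strength of $\mathtt d$ under these axioms.

The idea of obtaining infinity from the growth of iterated power sets is old. Russell [6, Ch. XIII] discusses it and rejects it as a confusion of types. Lemma 3.4 is a well-typed variant: it collects the types themselves rather than their elements, and $\tau:\tau$ makes this collection small.

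### 5.3. Choice and parameters

The axiom of choice enters only through Lemma 4.7. In $\mathtt d$, the declaration $c^-$ can be applied to an existential abstraction and must then supply a witness. Mathias [4] shows that even constructibility does not increase the consistency strength of Mac Lane set theory. If his method carries over to $\mathsf M_2$, the two bounds in Theorem 4.9(3) coincide. We have not verified this. The exact strength of casting without parameters also remains to be determined.
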